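# Exponential Decay Is Within the Golden Ratio of Every Eviction Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is retrained on a bounded sample of a drifting stream, some rule must decide which items leave the sample. Hentschel, Haas, and Tian extended temporally-biased sampling from exponential to arbitrary decay functions, at a cost in storage and complexity. We ask how much accuracy any such refinement can buy, and we allow the competing rule to know all future drift. For mean estimation under squared error in any dimension, we find the sharp constants, up to terms that vanish when batches are small relative to the sample. Replacing any eviction rule by uniformly random eviction, with the same sample sizes, multiplies the error by at most 4. Against any rule of fixed size $n$, exponential decay with a sample of size $n/\varphi$ multiplies it by at most $\varphi=(1+\sqrt5)/2$. No decay rate, even one tuned in hindsight, improves this constant. The golden ratio also governs least-squares regression with Gaussian covariates, and random eviction has a bounded ratio for every smooth, strongly convex loss. For nearest-neighbor classification, in contrast, a general decay function can beat all exponential ones by an unbounded factor.

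## 1 Introduction

A simple way to keep a model current is to retrain it periodically on a sample that favors recent data. In the schemes of Hentschel, Haas, and Tian [9], an item of age $\alpha$ appears in the sample with probability proportional to a decay function $f(\alpha)$. When $f$ is exponential, their reservoir algorithm R-TBS needs no timestamps, because it evicts items without regard to age. Other decay functions require a separate latent sample for each recent batch, extra storage, and an approximation for old items.

**The question:** What can this extra machinery gain? The choice of $f$ is left open in [9], where exponential and polynomial decay gave similar accuracy in experiments. We ask whether some other decay function could do much better on some other stream. More strongly, we compare exponential decay with a policy that sees the entire future drift before choosing which items to keep.

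**Prior work:** Known guarantees for exponential forgetting assume a stochastic model of the drift, or contain an additive term that measures how far the target moves (Section 6). To our knowledge, no multiplicative guarantee against the best offline choice of samples was known. In paging, the analogous ratio must grow with the size of the cache [6, 16]. Here it is a small constant.

**Uniform eviction:** Take any policy, keep its sample sizes, and choose the evicted items uniformly at random. The squared error of the sample mean grows by a factor of at most 4, up to a lower-order term, and 4 is sharp (Theorem 3.1). Batch sizes and sample sizes may vary over time.

**The golden ratio:** A smaller sample is noisier but adapts faster. Balancing these effects, we show that random replacement with about $0.618n$ items is within a factor $\varphi\approx1.618$ of every policy and every decay function of size $n$ (Theorem 4.2). For equal batches this scheme is R-TBS with exponential decay, at a rate that does not depend on the data. There is also a stream on which a fixed two-level decay function beats *every* exponential rate by a factor arbitrarily close to $\varphi$ (Theorem 4.3).

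Both upper bounds rest on one observation. Eviction can move the mean of a sample only by using up the sample's scatter, and scatter enters only with items that the model predicted badly.

**Other learners:** The ratio $\varphi$ carries over to Gaussian-design least squares (Theorem 5.1). For smooth, strongly convex losses we obtain a bound with no stochastic assumptions (Theorem 5.2). For nearest-neighbor classifiers no bound is possible (Proposition 5.3).

**Organization:** Section 2 gives the model. Sections 3 and 4 analyze uniform eviction and random replacement, and Section 5 treats other learners. Section 6 discusses related work and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Background

**Data and error:** Nonempty batches $\mathcal B_1,\dots,\mathcal B_K$ arrive at unit intervals. Set $b_k=|\mathcal B_k|$ and $\bar b=\max_k b_k$. An item $x\in\mathcal B_k$ has a value $\theta_k+\varepsilon(x)$ in a real Hilbert space, and we write $\theta(x)=\theta_k$. The *drift* $\theta_1,\dots,\theta_K$ is an arbitrary fixed sequence. The noise terms are independent and centered, with $\mathrm E\|\varepsilon(x)\|^2=\sigma^2\ge0$. Samples are first filled from warm-up batches $\mathcal B_0,\mathcal B_{-1},\dots$ having a common mean $\theta_0$.

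The model $\hat\theta_k$ is the average value in the sample $S_k$, and it is used to predict the next batch. The expected total squared prediction loss, in excess of the unavoidable $\sigma^2$ per item, is
$$
\operatorname{Err}=\sum_{k=1}^K b_k\,\mathrm E\|\hat\theta_{k-1}-\theta_k\|^2 .
$$

**Competitors:** We consider two kinds. Both may depend on all of the $\theta_k$ and $b_k$, and both may be randomized, but they are independent of the noise.

- An *eviction policy* is a sequence of nonempty finite sets with $S_k\subseteq S_{k-1}\cup\mathcal B_k$, where $S_0$ consists of warm-up items. Sliding windows are an example. A policy may refuse new items.
- A *decay scheme* is defined when all batches have the same size $b$. It has a nonnegative, nonincreasing decay function with $f(0)=1$ and $F_\infty=\sum_{\alpha\ge0}f(\alpha)<\infty$. An item of $\mathcal B_i$ appears at time $k$ with probability $\rho_kf(k-i)$, for constants $\rho_k\in(0,1]$.

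A decay scheme has sample weight $C_k=\rho_kbF_\infty$. As in [9], its sample consists of $\lfloor C_k\rfloor$ full items and at most one partial item. We give the partial item weight $C_k-\lfloor C_k\rfloor$ in the average. For an eviction policy we set $C_k=|S_k|$.

When $\sigma=0$ and $b_k\equiv1$, the stream is an arbitrary sequence of vectors that the competitor knows completely. In our upper bounds we may take eviction policies to be deterministic, by conditioning on their random choices.

To treat both kinds together, define weights $u_k(x)=\mathbf 1[x\in S_k]$ for an eviction policy, and $u_k(x)=f(k-i)$ for $x\in\mathcal B_i$ under a decay scheme. In either case,

> $u_k$ is obtained from $u_{k-1}$ by giving weight 1 to each item of $\mathcal B_k$ and then lowering some of the weights.

The competitor's *size*, *center*, and *lag* are
$$
n_k=\sum_xu_k(x),\qquad \mu_k=\frac1{n_k}\sum_xu_k(x)\theta(x),\qquad e_k=\theta_k-\mu_{k-1}.
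$$
Thus $C_k\le n_k$, and a decay scheme has the fixed size $bF_\infty$.

**Lemma 2.1.** *A deterministic eviction policy or a decay scheme satisfies*
$$
\mathrm E\|\hat\theta_{k-1}-\theta_k\|^2\ge\|e_k\|^2+\sigma^2/\lceil C_{k-1}\rceil .
$$
*Equality holds for the former.*

*Proof.* The model is a convex combination of at most $\lceil C_{k-1}\rceil$ values. Its coefficients $a(x)$ are independent of the noise and have means $u_{k-1}(x)/n_{k-1}$. The left side equals $\mathrm E\|\sum_xa(x)\theta(x)-\theta_k\|^2+\sigma^2\mathrm E\sum_xa(x)^2$. Apply Jensen's inequality to the first term and Cauchy–Schwarz to the second. ∎

**Age-blind samples:** Our algorithms use only two operations: inserting a whole batch, and subsampling uniformly to a predetermined positive size. Let $N_k$ be the size of such a sample at time $k$. Let $\gamma_k$ be the fraction of it that $\mathcal B_k$ occupies just after insertion. Its center $\nu_k$ and lag $h_k$ are given by
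$$
\nu_0=\theta_0,\qquad h_k=\theta_k-\nu_{k-1},\qquad \nu_k=\nu_{k-1}+\gamma_kh_k .
$$
The next lemma shows that the randomness of the subsampling adds little error.

**Lemma 2.2.** *Let $D_k$ be the variance of $\theta(x)$ for an item $x$ drawn uniformly from the random age-blind sample at time $k$. Then*

(i) $\mathrm E\|\hat\theta_{k-1}-\theta_k\|^2\le\|h_k\|^2+(D_{k-1}+\sigma^2)/N_{k-1}$; *and*

(ii) $\sum_k\gamma_kD_{k-1}\le\sum_k\gamma_k(1-\gamma_k)\|h_k\|^2$.

## 3 Uniform Eviction

We first measure the value of choosing *which* items to evict, with the sample sizes held fixed.

### 3.1 The Algorithm

> **Algorithm 1: Uniform eviction (UE) with sizes $n_0,n_1,\dots$**
>
> 1. Start with a set $R$ of $n_0$ warm-up items.
> 2. For $k=1,2,\dots$: replace $R$ by a uniform random $n_k$-subset of $R\cup\mathcal B_k$, and output $R$.

### 3.2 Accuracy Properties

**Theorem 3.1.** *Let $P$ be an eviction policy with $b_k\le\epsilon\,n_{k-1}$ for all $k$, and run UE with the sample sizes of $P$. Then*
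$$
\operatorname{Err}(\mathrm{UE})\le4(1+2\epsilon)\operatorname{Err}(P).
$$
*The constant 4 cannot be reduced, however small $\epsilon$ is.*

*Proof.* Here $\gamma_k=b_k/(n_{k-1}+b_k)$. Put $\omega_k=\gamma_kn_{k-1}=b_k(1-\gamma_k)$. We track how well our center fits the competitor's sample:
$$
\Psi_k=\sum_{x\in S_k}\|\theta(x)-\nu_k\|^2 .
$$
Since $S_k\subseteq S_{k-1}\cup\mathcal B_k$ and $\mu_{k-1}-\nu_{k-1}=h_k-e_k$,
$$
\begin{aligned}
\Psi_k&\le\sum_{x\in S_{k-1}}\|\theta(x)-\nu_{k-1}-\gamma_kh_k\|^2+b_k(1-\gamma_k)^2\|h_k\|^2\\
&=\Psi_{k-1}-2\omega_k\langle h_k-e_k,h_k\rangle+\omega_k\|h_k\|^2 .
\end{aligned}
$$
As $\Psi_0=0\le\Psi_K$, summation gives $\sum\omega_k\|h_k\|^2\le2\sum\omega_k\langle e_k,h_k\rangle$. By Cauchy–Schwarz,
$$
H:=\sum_k\omega_k\|h_k\|^2\le4\sum_k\omega_k\|e_k\|^2\le4\sum_kb_k\|e_k\|^2 .
$$
Next, $b_k\le(1+\epsilon)\omega_k$ and $1/(n_{k-1}+b_k)\le\gamma_k\le\epsilon/(1+\epsilon)$. Hence $\sum b_k\|h_k\|^2\le(1+\epsilon)H$, and Lemma 2.2(ii) gives
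$$
\sum_k\frac{b_kD_{k-1}}{n_{k-1}}\le(1+\epsilon)\sum_k\gamma_kD_{k-1}\le(1+\epsilon)\sum_k\frac{\omega_k\|h_k\|^2}{n_{k-1}+b_k}\le\epsilon H .
$$
The two schemes have equal noise terms, so Lemmas 2.1 and 2.2(i) give the bound.

For sharpness, take $\sigma=0$, $b_k=1$, and $\theta_k=k$. A sliding window of size $n$ has $e_k=(n+1)/2$ for $k>n$, whereas $h_k\to n+1$. By Jensen's inequality $\operatorname{Err}(\mathrm{UE})\ge\sum h_k^2$. Let $K\to\infty$. ∎

## 4 Random Replacement

We now allow the age-blind sample to be smaller than the competitor's.

### 4.1 The Algorithm

> **Algorithm 2: Random replacement ($\mathrm{RR}_m$), where $m>\bar b$**
>
> 1. Start with a set $R$ of $m$ warm-up items.
> 2. For $k=1,2,\dots$: overwrite a uniform random $b_k$-subset of $R$ with $\mathcal B_k$, and output $R$.

Here $\gamma_k=b_k/m$. If $b_k\equiv b$, this is the steady state of R-TBS with capacity $m$ and decay rate $\lambda=-\ln(1-b/m)$. If batch sizes vary, decay is driven by the number of arrivals, as in Aggarwal's scheme [1].

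### 4.2 Accuracy Properties

The following inequality says that the smaller our sample is, the closer our total squared lag comes to that of the competitor.

**Lemma 4.1.** *Suppose that the competitor has fixed size $n\ge m$. Set $t=m/n$ and $r_k=1-b_k/m$. Then*
$$
\sum_kb_k(1+t)(1-tr_k)\|h_k\|^2\le\sum_k\frac{b_k}{r_k}\|e_k\|^2 .
$$

For small batches, the squared lag therefore grows by a factor of at most $1/(1-t^2)$, while the noise grows by a factor $1/t$. These factors agree when $1/t=\varphi$.

**Theorem 4.2.** *Let $P$ be an eviction policy or a decay scheme of fixed size $n\ge5\bar b$, and let $m=\lfloor n/\varphi\rfloor$. For every drift sequence, noise level, and horizon:*

(i) *if all batches have the same size, then*
$$
\operatorname{Err}(\mathrm{RR}_m)\le\varphi\,(1+2/m)\operatorname{Err}(P);
$$

(ii) *for arbitrary batch sizes, the same bound holds with an extra factor $1/(1-\bar b/m)$.*

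*Proof.* We have $t\le1/\varphi$ and $m\ge3\bar b$. For equal batches, $r_k\equiv r\in[2/3,1]$. The function $r(1+t)(1-tr)$ is concave in each variable, so its minimum over $[2/3,1]\times[0,1/\varphi]$ occurs at a corner. The corner values are $1$, $2/3$, $0.634\ldots$, and $1-\varphi^{-2}=1/\varphi$. Lemma 4.1 thus gives
$$
\sum_kb_k\|h_k\|^2\le\varphi\sum_kb_k\|e_k\|^2. \tag{1}
$$
For unequal batches, $(1+t)(1-tr_k)\ge1-t^2\ge1/\varphi$, so (1) holds with the extra factor $1/(1-\bar b/m)$.

By Lemma 2.2(ii), $\sum b_kD_{k-1}\le\sum b_k\|h_k\|^2$, and hence
$$
\operatorname{Err}(\mathrm{RR}_m)\le\Bigl(1+\frac1m\Bigr)\sum_kb_k\|h_k\|^2+\frac{\sigma^2}{m}\sum_kb_k .
$$
Now apply Lemma 2.1, noting that $\lceil C_k\rceil<n+1<\varphi(m+2)$. ∎

*Remark 1.* For a decay scheme the hypothesis reads $F_\infty\ge5$. The default shifted quadratic decay of [9] has $F_\infty\approx11.5$. If the scheme is capped so that $\rho_k\equiv\rho$, with $\rho b$ an integer, we can first thin each batch to $\rho b$ items. The same proof then applies with $m=\lfloor\rho n/\varphi\rfloor$, so our sample is again the smaller one.

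### 4.3 Sharpness

One might expect that tuning the rate to the stream, or denying the competitor foresight, would lower the constant. It does not, even if we do both.

**Theorem 4.3.** *For every $\delta>0$ there are a stream in $\mathbb R^2$ with equal batches and a competitor $P$, which is both a decay scheme and an eviction policy of fixed size $n\ge5b$, such that*
$$
\operatorname{Err}(Q)\ge(\varphi-\delta)\operatorname{Err}(P)>0
$$
*for every exponential decay scheme $Q$, whatever its rate and sample weights.*

The hard stream moves around a circle at constant speed. The winning decay function spends about 71% of the sample on a sliding window and spreads the rest thinly over the distant past. Periodic drift, one of the motivations for keeping old data in [9], is thus the worst case for exponential decay.

## 5 Other Learners

### 5.1 Linear Regression

Suppose now that an item of $\mathcal B_k$ is a pair $(\xi,\langle\theta_k,\xi\rangle+\varepsilon)$, where $\xi\sim N(0,I_d)$ and $\varepsilon$ is centered with variance $\sigma^2$. All covariates and noise terms are independent of each other and of the policy. Let $\hat\theta_k$ be the least-squares fit to $S_k$. Then Err is again the excess prediction loss. Any fixed nonsingular covariance reduces to this case by a change of coordinates.

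**Theorem 5.1.** *Let all batches have size $b$, and let $P$ be an eviction policy of fixed size $n\ge\max(5b,20d)$. With $m=\lfloor n/\varphi\rfloor$,*
$$
\operatorname{Err}(\mathrm{RR}_m)\le\bigl(\varphi+O(d/n)\bigr)\operatorname{Err}(P),
$$
*where the implied constant is absolute. For $d\ge2$, no choice of $m$ improves the constant $\varphi$.*

### 5.2 Strongly Convex Losses

We next drop all stochastic assumptions, so that covariates may drift as well. One item arrives per step. Item $k$ is an arbitrary nonnegative loss function $\ell_k$ on a Hilbert space that is 1-strongly convex and has a $\kappa$-Lipschitz gradient. After scaling, this covers the penalized losses of ridge and logistic regression with bounded covariates. The warm-up items share a loss $\ell_0$ of this type with minimum value 0.

The model trained on $S$ is $w(S)=\arg\min_w\sum_{i\in S}\ell_i(w)$, and the total loss is $\operatorname{Loss}=\sum_k\ell_k(w(S_{k-1}))$.

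**Theorem 5.2.** *Let $P$ be any eviction policy of fixed size $n$, chosen with full knowledge of the losses. Then UE with fixed size $m$ satisfies*
$$
\mathrm E\operatorname{Loss}(\mathrm{UE})\le\Bigl(1+\frac\kappa m\Bigr)^4\Bigl(1+\frac{4\kappa m}{n}\Bigr)^2\operatorname{Loss}(P).
$$

The ratio is $O(\kappa^2)$ when $m=n\ge\kappa$. It is $1+O(\kappa/\sqrt n)$ when $m=\lceil\sqrt n\,\rceil$ and $n\ge\kappa^2$. The latter does not conflict with Theorem 4.3, because Loss includes the irreducible noise and Err does not.

*Remark 2.* For $m=n\ge\kappa$, the worst-case ratio is at least of order $\kappa$. On the line, take $\ell_0(w)=w^2/2$, then a long run of losses $\kappa w^2/2$, and then $n$ losses $\kappa(w-1)^2/2$. A policy that refuses the run and keeps the last $n$ items pays at most $\frac\kappa2\sum_{j\ge0}(1+\kappa j/n)^{-2}\le(\kappa+n)/2$. UE fills with items of the run with probability tending to 1. It then pays at least $\frac\kappa2\sum_{j<n}(1+1/n)^{-2j}\ge\kappa n/15$ in expectation.

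### 5.3 Nearest-Neighbor Classification

When a single old item can determine a prediction, general decay functions have an unbounded advantage.

**Proposition 5.3.** *For all positive integers $n$ and $M$ there is a two-class stream with the following property. The 1-nearest-neighbor classifier makes one mistake under a decay scheme holding three items. It makes at least $M$ mistakes in expectation under every exponential decay scheme of sample weight at most $n$.*

## 6 Related Work

**Time decay and sampling:** Cohen and Strauss [4] argued for supporting a wide class of decay functions, and Hentschel et al. [9] provided samplers for them. Random replacement as a means of exponential biasing appears in Aggarwal [1]. These works do not bound the learning error of one decay function in terms of another. Immorlica et al. [11] show that, on a stationary stream, a sample selected using the observed values can have a far more accurate mean than a random sample. This is why competitors must be independent of the noise in our bounds on excess error.

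**Exponential forgetting:** Muth [15] showed that exponential smoothing is optimal for a random walk observed in noise, and Cox [5] studied it under other stochastic models. Analyses of windows and other temporal weights under drift [8, 14, 18] bound the error in terms of the magnitude of the drift.

**Online learning:** The closest guarantees compare a learner with a moving comparator and charge for the comparator's movement [10, 12, 13]. In particular, Jacobsen and Cutkosky [12] do so for discounted least squares. Our new ingredient is that a comparator trained on an evicting sample has its squared movement bounded by its own loss; see (2) and (7). This removes the additive charge.

Our quadratic potentials follow the style of worst-case analyses of gradient descent and the LMS filter [3, 7]. Inequality (2) starts from the standard update of a running variance [20]. Theorem 5.2 uses leave-one-out stability [2] and the self-bounding property of smooth losses [17]. Comparing online and offline algorithms of different memory sizes goes back to Sleator and Tarjan [16].

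## 7 Conclusion

For the squared-error problems studied here, neither a general decay function nor foreknowledge of the drift improves on exponential decay by more than the golden ratio, up to lower-order terms. A fixed decay function already attains this factor. Large gains from general decay do occur for learners that depend on individual old items.

Two questions remain open. Our constants are sharp for uniform eviction and exponential decay, but we have not determined the best ratio over all online policies. For strongly convex losses at equal sample sizes, we know only that the ratio lies between orders $\kappa$ and $\kappa^2$.

## A Proofs

**Proof of Lemma 2.2.** Let $\pi$ be the law of $\theta(x)$ for a uniform item $x$ of the random sample. Uniform subsampling preserves $\pi$, and inserting $\mathcal B_k$ changes it to $(1-\gamma_k)\pi+\gamma_k\delta_{\theta_k}$. So $\pi$ has mean $\nu_k$ at time $k$, and
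$$
D_k=(1-\gamma_k)D_{k-1}+\gamma_k(1-\gamma_k)\|h_k\|^2 .
$$
Summing and using $D_0=0\le D_K$ proves (ii).

At any stage, let $N$ be the sample size, $D$ the variance of $\pi$, and $s$ the variance of the sample average of $\theta(x)$. We claim that $s\le D/N$. Initially both sides vanish. An insertion leaves $N^2s$ unchanged and does not decrease $ND$, so it preserves the claim.

Now subsample to size $N'<N$. The expected variance within the sample is $D-s$. The formula for sampling without replacement therefore gives
$$
s'=s+\frac{N-N'}{N'(N-1)}(D-s).
$$
This is nondecreasing in $s$ and equals $D/N'$ at $s=D/N$, proving the claim. Finally, the error in (i) equals $\|h_k\|^2+s+\sigma^2/N_{k-1}$, with $s$ evaluated at time $k-1$. ∎

**Proof of Lemma 4.1.** Define
$$
V_k=\frac1n\sum_xu_k(x)\|\theta(x)-\mu_k\|^2,\qquad \Phi_k=tV_k+(1+t)\|\mu_k-\nu_k\|^2 .
$$
Fix $k$, drop this subscript from $b,\gamma,r,e,h$, and put $v=\mu_k-\mu_{k-1}$.

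Because the size is fixed, the weight removed in step $k$ totals $b$. Write the mean of $\theta(x)$ under the removed weight as $\mu_{k-1}+o$. Comparing first moments about $\mu_{k-1}$ gives $nv=b(e-o)$. By Jensen's inequality, the removed weight has second moment at least $b\|o\|^2$ about $\mu_{k-1}$. Therefore
$$
nV_k+n\|v\|^2\le nV_{k-1}+b\|e\|^2-b\|o\|^2 .
$$
Substituting $o=e-(n/b)v$ yields
$$
V_k-V_{k-1}\le2\langle e,v\rangle-(1+n/b)\|v\|^2. \tag{2}
$$

We have $\mu_{k-1}-\nu_{k-1}=h-e$ and $\mu_k-\nu_k=rh-e+v$. Since $tn/b=1/\gamma$, inequality (2) gives
$$
\Phi_k-\Phi_{k-1}\le2\langle a,v\rangle-\frac r\gamma\|v\|^2+(1+t)\bigl(\|rh-e\|^2-\|h-e\|^2\bigr),
$$
where $a=(1+t)rh-e$. The first two terms together are at most
$$
\frac\gamma r\|a\|^2=\gamma(1+t)^2r\|h\|^2-2\gamma(1+t)\langle e,h\rangle+\frac\gamma r\|e\|^2 .
$$
The last term equals $\gamma(1+t)\bigl(2\langle e,h\rangle-(1+r)\|h\|^2\bigr)$. The inner products cancel, leaving
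$$
\Phi_k-\Phi_{k-1}\le\gamma\Bigl(\frac{\|e\|^2}{r}-(1+t)(1-tr)\|h\|^2\Bigr).
$$
Sum over $k$, using $\gamma_k=b_k/m$ and $\Phi_0=0\le\Phi_K$. ∎

**Proof of Theorem 4.3.** Identify $\mathbb R^2$ with $\mathbb C$. Put
$$
\omega=\sqrt\varphi,\qquad \tau=\frac{\arctan\omega}{\omega}<1,\qquad c=2\varphi^{-4}.
$$
For a large integer $F$, let $b=F^2$, $n=F^3$, $\sigma^2=cn$, and $\zeta=\exp(\mathrm i\omega/F)$. The drift is $\theta_0=0$ and $\theta_k=\zeta^k$ for $k\ge1$.

*The competitor.* Let $L=\lceil\tau F\rceil$. The policy $P$ keeps each batch in full for $L$ steps. It then keeps $F-L$ uniformly chosen items of the batch for $F^2$ further steps. Its size is $bL+F^2(F-L)=n$. It is also a decay scheme, with $f(\alpha)=1$ for $\alpha<L$, with $f(\alpha)=(F-L)/F^2$ for $L\le\alpha<L+F^2$, and with $f=0$ thereafter.

The number of items from each batch is deterministic, so the error per item at step $k$ is exactly $|e_k|^2+c$. For $k>L+F^2$,
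$$
|e_k|=\Bigl|1-\frac1F\sum_\alpha f(\alpha)\zeta^{-1-\alpha}\Bigr| .
$$
As $F\to\infty$, the terms with $\alpha<L$ form a Riemann sum converging to $(1-\exp(-\mathrm i\omega\tau))/(\mathrm i\omega)$. The remaining geometric sum contributes at most $2/(F^2|1-\zeta|)=O(1/F)$.

Since $1+\omega^2=\varphi^2$, we have $\exp(-\mathrm i\omega\tau)=(1-\mathrm i\omega)/\varphi$. Thus $|e_k|\to(\varphi-1)/\omega=\varphi^{-3/2}$, and
$$
\lim_{F\to\infty}\lim_{K\to\infty}\frac{\operatorname{Err}(P)}{Kb}=\varphi^{-3}+c. \tag{3}
$$

*Exponential schemes.* Let $Q$ have decay function $r^\alpha$ with $0\le r<1$. Set $\gamma=1-r$ and $s=F\gamma$. Summing a geometric series shows that its lag is
$$
\zeta^k\,\frac{\zeta-1}{\zeta-r}+\frac{\gamma\zeta r^{k-1}}{\zeta-r}.
$$
The first term has modulus at most 2. The moduli of the second terms sum to at most $1/\sin(\omega/F)$, for every $r$.

With $\eta=|\zeta-1|$, we have $|\zeta-r|^2=\gamma^2+r\eta^2\le\gamma^2+\eta^2$. The sample weight is at most $b/\gamma$, and $\lceil b/\gamma\rceil\le(b+1)/\gamma$. Lemma 2.1 therefore gives
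$$
\frac{\operatorname{Err}(Q)}{Kb}\ge\frac{(F\eta)^2}{s^2+(F\eta)^2}+\frac{b}{b+1}\,cs-\frac{4}{K\sin(\omega/F)}. \tag{4}
$$
Now $F\eta\le\omega$ and $F\eta\to\omega$. So the first two terms of (4) total at least $(1-o(1))G(s)$ as $F\to\infty$, uniformly in $s$, where $G(s)=\varphi/(s^2+\varphi)+cs$. Expanding with $\varphi^2=\varphi+1$ verifies that
$$
G(s)-\varphi(\varphi^{-3}+c)=\frac{(s-\varphi)^2(2\varphi s+1)}{\varphi^5(s^2+\varphi)}\ge0 .
$$
Compare with (3), choosing first $F$ and then $K$ sufficiently large. ∎

**Proof of Theorem 5.1.** We use two inverse Wishart moments [19]. If $W$ is a sum of $p\ge d+4$ independent matrices $\xi\xi^\top$, then
$$
\mathrm EW^{-1}=\frac{I}{p-d-1},\qquad \mathrm EW^{-2}=\frac{(p-1)I}{(p-d)(p-d-1)(p-d-3)} .
$$

Fix a sample of $N\ge10d$ items, and write their coefficient vectors as $\bar\theta+\delta_i$ with $\sum_i\delta_i=0$. Let $W=\sum_i\xi_i\xi_i^\top$ and $H_i=W^{-1}\xi_i\xi_i^\top$. The fitted model is
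$$
\hat\theta=\bar\theta+\sum_iH_i\delta_i+W^{-1}\sum_i\xi_i\varepsilon_i .
$$
The $H_i$ are exchangeable and sum to $I$, so $\mathrm EH_i=I/N$. Hence
$$
\mathrm E\|\hat\theta-\theta_k\|^2=\|\bar\theta-\theta_k\|^2+\frac{d\sigma^2}{N-d-1}+J,\qquad J=\mathrm E\Bigl\|\sum_iH_i\delta_i\Bigr\|^2. \tag{5}
$$
By exchangeability, $\sum_i\delta_i=0$, and Cauchy–Schwarz,
$$
J=\sum_i\bigl(\mathrm E\|H_1\delta_i\|^2-\mathrm E\langle H_1\delta_i,H_2\delta_i\rangle\bigr)\le2\sum_i\mathrm E\|H_1\delta_i\|^2 .
$$
Let $W_1=W-\xi_1\xi_1^\top$, which is independent of $\xi_1$. The Sherman–Morrison formula gives $\|W^{-1}\xi_1\|\le\|W_1^{-1}\xi_1\|$. Also $\mathrm EW_1^{-2}\preceq8N^{-2}I$ and $\mathrm E[\langle\xi_1,\delta\rangle^2\|\xi_1\|^2]=(d+2)\|\delta\|^2$. Thus $J\le48dN^{-2}\sum_i\|\delta_i\|^2$.

For $\mathrm{RR}_m$, the average of $J$ over the random sample is at most $48dD_{k-1}/m$. Lemma 2.2, applied with $\sigma=0$, and (1) now give
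$$
\operatorname{Err}(\mathrm{RR}_m)\le\varphi\Bigl(1+\frac{49d}{m}\Bigr)\sum_kb\|e_k\|^2+\frac{Kbd\sigma^2}{m-d-1}.
$$
By (5), $\operatorname{Err}(P)\ge\sum_kb\|e_k\|^2+Kbd\sigma^2/(n-d-1)$. The upper bound follows because $(n-d-1)/(m-d-1)=\varphi+O(d/n)$.

For sharpness, use the stream of Theorem 4.3 with $d\sigma^2=cn$. The drift is bounded, so $J=O(d/n)$ for $P$ and (3) is unchanged. Since $J\ge0$, inequality (4) holds for every $\mathrm{RR}_m$ once $b\ge10d$. ∎

**Proof of Theorem 5.2.** A nonnegative loss with $\kappa$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2\kappa\ell$, as one sees by taking a gradient step of size $1/\kappa$. Consequently $\sqrt\ell$ is $\sqrt{\kappa/2}$-Lipschitz.

Let $T(S)=\min_w\sum_{i\in S}\ell_i(w)$. For $|S|=N$ and $i\notin S$, write $w=w(S)$ and $w^+=w(S\cup\{i\})$. The training objective of $S$ is $N$-strongly convex and has gradient $-\nabla\ell_i(w^+)$ at $w^+$. This gives the first line below. The second follows from the optimality of $w$ and $w^+$ and the Lipschitz property:
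$$
\begin{gathered}
\|w-w^+\|\le\sqrt{2\kappa\,\ell_i(w^+)}\,/N,\\
\ell_i(w^+)\le T(S\cup\{i\})-T(S)\le\ell_i(w)\le(1+\kappa/N)^2\ell_i(w^+).
\end{gathered} \tag{6}
$$

*The competitor moves slowly.* Let $w_k=w(S_k)$ and $\Lambda=\operatorname{Loss}(P)$. View step $k$ as an insertion, which raises $T$ by $I_k$, followed by an eviction, which lowers it by $O_k$. Since $T(S_0)=0\le T(S_K)$, (6) gives $\sum O_k\le\sum I_k\le\Lambda$. It also gives $\|w_k-w_{k-1}\|\le\sqrt{2\kappa}\,(\sqrt{I_k}+\sqrt{O_k})/n$. Hence
$$
\sum_k\|w_k-w_{k-1}\|^2\le8\kappa\Lambda/n^2. \tag{7}
$$

*The loss of UE.* Let $R_k$ be its sample, $R_k^+=R_{k-1}\cup\{k\}$, and $c=(1+\kappa/m)^2$. By (6), the loss in step $k$ is at most $c$ times the rise in $T$ at that insertion. The total rise equals $T(R_K)$ plus the total fall at evictions. Again by (6), the expected fall in step $k$, given $R_k^+$, is at most $c\,T(R_k^+)/(m+1)$. Thus $\mathrm E\operatorname{Loss}(\mathrm{UE})\le c^2Y$, where
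$$
Y=\mathrm E\Bigl[T(R_K)+\sum_{k=1}^K\frac{T(R_k^+)}{m+1}\Bigr].
$$

Bound $T(R_k^+)$ by evaluating its objective at $w_{k-1}$, and bound $T(R_K)$ by evaluating at $w_K$. Extend the sequences by $w_k=w_0$ for $k<0$, by $w_k=w_K$ for $k>K$, and by $\ell_i=\ell_0$ for $i<0$. Put $r=m/(m+1)$ and let $\Pr[A=a]=(1-r)r^a$ for $a\ge0$.

Item $i\ge1$ is evicted at a step distributed as $i+A$. The expected number of warm-up items evicted at step $k\ge1$ is $r^k=\sum_{i\le0}\Pr[i+A=k]$. It follows that
$$
Y\le\sum_{i\le K}\mathrm E\,\ell_i(w_{i-1+A}).
$$
We have $\sum_{i\le K}\ell_i(w_{i-1})=\Lambda$, because $\ell_0(w_0)=0$. By (7) and Cauchy–Schwarz,
$$
\sum_i\|w_{i-1+a}-w_{i-1}\|^2\le8a^2\kappa\Lambda/n^2 .
$$
Also $\mathrm EA^2=m(2m+1)\le3m^2$. The Lipschitz property and Minkowski's inequality now give
$$
\sqrt Y\le\sqrt\Lambda+\sqrt{\frac\kappa2\cdot\frac{24m^2\kappa\Lambda}{n^2}}\le\Bigl(1+\frac{4\kappa m}{n}\Bigr)\sqrt\Lambda . \qquad ∎
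$$

**Proof of Proposition 5.3.** Place classes A and B at two distinct points, so that a mistake occurs exactly when the sample contains no item of the arriving class. (An empty sample counts as a mistake.) One item arrives per step, and the warm-up items have class A. The stream consists of $2M$ episodes of $G$ items each, with classes B, A, B, A, and so on.

Choose a residue modulo $G$ uniformly at random. Keep the newest item, together with the two items of ages in $[1,2G]$ whose arrival times have this residue. This is a decay scheme with $f(\alpha)=1/G$ for $1\le\alpha\le2G$ and $f=0$ thereafter.

Within an episode, the newest item has the required class. Just before each episode other than the first, one stored item has age in $[G,2G-1]$, and this item has the required class. So only the first item of the stream is misclassified.

Under exponential decay with $r=e^{-\lambda}$ and sample weight at most $n$, an item of age $\alpha$ appears with probability at most $n(1-r)r^\alpha$. If $r^G\le1/(2n)$, a union bound shows that each episode begins with a mistake with probability at least $1/2$. Otherwise $1-r\le\lambda<\ln(2n)/G$. For $G\ge4Mn\ln(2n)$, each of the first $2M$ items is then misclassified with probability at least $1/2$. Either way, at least $M$ mistakes are expected. ∎
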